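# Online Dynamic Programming with Reused Subproblems

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic program solves each subproblem once, but a solution may use that subproblem exponentially many times. We ask whether an online learner must pay for these repetitions. The Expanded Hedge and Component Hedge algorithms of Rahmanian, Warmuth and Vishwanathan (2017) can pay an exponential factor. Hedge over the $N$ *memoized* solutions, which treat all copies of a subproblem alike, would avoid this, but we show that sampling its first prediction is NP-hard. Nevertheless, its guarantee is attainable in linear time per trial on every multi-DAG. It suffices to run weight pushing with the learning rate of each subproblem proportional to the largest number of times it can be used. When solutions have losses in $[0,1]$, the regret over $T$ trials is at most $\sqrt{T\Lambda/2}$, where $\Lambda\le\ln N$ is efficiently computable. On every multi-DAG these rates are asymptotically optimal among all fixed subproblem rates, including the leading constant. For guillotine cutting of a cube of side $n$ in fixed dimension $d$, they give the minimax regret $\Theta(\sqrt{nT})$, whereas Expanded Hedge incurs $\Omega(\sqrt{n^dT})$ for large $T$. The guarantee also covers episodic Markov decision processes with known transitions.

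## 1 Introduction

In online dynamic programming (Rahmanian et al., 2017), a learner faces the same recurrence

$$\mathrm{OPT}(v)=\min_{m=(v,U)}\Big\{\ell_m+\sum_{u\in U}\mathrm{OPT}(u)\Big\}$$

in a sequence of trials. A *multiedge* $m=(v,U)$ is one way of reducing the subproblem $v$ to the subproblems in $U$. The learner commits to a solution and then sees the losses $\ell_m$. Its *regret* is its expected total loss minus the total loss $L^*$ of the best fixed solution.

Solutions are encoded as *multipaths*, which count how often each multiedge is used. Unlike a path, a multipath can visit a node several times. For a small example, let the source reduce to $\{x,y\}$. Let $x$ either stop or reduce to $y$, and let $y$ have two ways of stopping. Then $y$ is used once or twice, and there are three ways to count solutions (Table 1).

| Object | Repeated uses of a subproblem | Number | In the example |
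|---|---|---|---|
| Derivation tree | are solved separately | $N_{\rm tree}$ | 6 |
| Multipath | are solved separately, and only the totals are kept | $N_{\rm path}$ | 5 |
| Memoized solution | are all solved in the same way | $N$ | 4 |

*Table 1: Three notions of solution.*

The offline algorithm always returns a memoized solution, so only these $N$ solutions matter for the regret. Moreover, $\ln N$ is at most the number of multiedges. Expanded Hedge (EH), however, runs Hedge over derivation trees, and $\ln N_{\rm tree}$ can be exponentially larger. The distinction does not arise in the six applications of Rahmanian et al., where all counts are 0 or 1. It does arise when subproblems are identified by size or shape, as in cutting problems. This suggests our question:

> *Can an efficient learner achieve Hedge's regret over the memoized solutions, however often subproblems are reused?*

The answer is yes, with Hedge's constants. Let the *capacity* $F_v$ be the largest number of times that a solution can use $v$. Our algorithm, *Memoized Hedge* (MH), is weight pushing with learning rate $\eta F_v$ at node $v$. It satisfies the usual bounds of Hedge with $\ln N$ replaced by a quantity $\Lambda\le\ln N$. In the example, $e^\Lambda=2+\sqrt2$.

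The difficulty is that the number of uses of a node depends on the choices above it. MH is therefore not Hedge on a rescaled problem. The main step is a variance inequality showing that its potential still obeys the same differential inequality as that of Hedge, with no dependence on the depth.

**Paper Outline.** Section 2 gives definitions, reviews earlier work and shows how reuse harms EH and Component Hedge (CH). Section 3 proves that exact Hedge is intractable (Theorem 4), that MH matches its guarantee (Theorem 9), and that the capacity rates are optimal (Theorem 10). Section 4 gives applications, and Section 5 compares the algorithms.

## 2 Background

### 2.1 Multi-DAGs and Memoized Solutions

A *multi-DAG* $\mathcal H$ has a set $V$ of nodes and a set $M$ of multiedges. A multiedge $m$ leaves one node and enters each node $u$ with a multiplicity $a_{mu}\ge0$. Rahmanian et al. use multiplicities in $\{0,1\}$. Allowing real ones will cost nothing.

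Let $M_v$ be the set of multiedges leaving $v$. The graph with an arc $v\to u$ whenever $a_{mu}>0$ for some $m\in M_v$ must be acyclic, with every node reachable from the source $s$. A node is a *sink* if $M_v=\emptyset$ and a *choice node* if $|M_v|\ge2$. The size $|\mathcal H|$ counts nodes, multiedges and nonzero multiplicities. Sums over $v$ range over non-sinks, and $a_m\cdot x$ means $\sum_u a_{mu}x_u$.

For $f\in\mathbb R^M_{\ge0}$ put $f_v=\sum_{m\in M_v}f_m$. The *unit-flow polytope* $P$ is defined by $f_s=1$ and $f_v=\sum_m a_{mv}f_m$ for all other non-sinks. With integer multiplicities, its integer points are the multipaths. Flow conservation gives, for every $f\in P$ and every $x\in\mathbb R^V$ that vanishes on sinks,

$$\sum_v\sum_{m\in M_v}f_m\,(x_v-a_m\cdot x)=x_s. \tag{1}$$

*Stochastic weights* $w$ consist of a distribution $w_v=(w_m)_{m\in M_v}$ at each non-sink. They induce a flow $f(w)\in P$ by the forward recursion $f_m=f_vw_m$. Every flow arises in this way.

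**Definition 1 (Memoized Solution).** A *policy* $\sigma$ selects one multiedge $\sigma(v)\in M_v$ at each non-sink. The flow $\pi^\sigma$ that it induces is a *memoized solution*. We write $N$ for the number of distinct vectors $\pi^\sigma$, and assume $N\ge2$.

**Lemma 2.** *Draw each $\sigma(v)$ independently from $w_v$. Then $\mathbb E\,\pi^\sigma=f(w)$, and the Shannon entropy of $\pi^\sigma$ is*

$$\mathrm{Ent}(\pi^\sigma)=\sum_v\Pr(\pi^\sigma_v>0)\,\mathrm{Ent}(w_v).$$

**Proof.** Order the nodes topologically. The flow $\pi^\sigma_v$ depends only on earlier choices, so $\mathbb E\,\pi^\sigma_m=w_m\,\mathbb E\,\pi^\sigma_v$ for $m\in M_v$. This is the recursion for $f(w)$.

Let $Y_v=\sigma(v)$ if $\pi^\sigma_v>0$, and $Y_v=\bot$ otherwise. The vector $\pi^\sigma$ and the sequence $(Y_v)$ determine each other. The variables preceding $Y_v$ determine $\pi_v^\sigma$ and are independent of $\sigma(v)$. The chain rule for entropy gives the formula. ∎

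In particular, $P$ is the convex hull of the memoized solutions (compare Martin et al., 1990).

A loss vector $\ell\in\mathbb R^M$ is *admissible* if $f\cdot\ell\in[0,1]$ for all $f\in P$. Put $D=\max_{f\in P}\|f\|_1$. The losses $\ell\in[0,1]^M$ of Rahmanian et al. become admissible after division by $D$. Adding a constant to all multiedges in $M_s$ changes neither the regret nor any algorithm considered here. Lower bounds may therefore use any loss whose values on $P$ lie in an interval of length 1.

### 2.2 Hedge and Weight Pushing

With $N$ experts and losses in $[0,1]$, Hedge (Freund and Schapire, 1997) can be tuned to have regret at most $\sqrt{T\ln N/2}$, or at most $\sqrt{2L^*\ln N}+\ln N$. Takimoto and Warmuth (2003) implemented it on paths by weight pushing, and Rahmanian et al. extended that procedure to multi-DAGs. Farina et al. (2022) treat other polytopes with 0/1 vertices. CH (Koolen et al., 2010) instead updates a flow multiplicatively and projects it back to $P$ in relative entropy.

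Node-dependent learning rates are not new. They correspond to the weighted dilated entropies of Hoda et al. (2010), which Farina et al. (2021) extend beyond trees and analyze in the $\ell_1$ and $\ell_2$ norms. Related soft recurrences appear in Neu et al. (2017) and Mensch and Blondel (2018).

The closest work concerns which rates to choose. Fan et al. (2024) show that equal rates give regret $O(\sqrt{T\ln N})$ on tree-form decision problems. Soleymani et al. (2026) prove that this order is minimax on every such tree, and Fan et al. (2025) treat paths in DAGs. In all three settings a solution uses each node at most once, and MH reduces to equal rates.

### 2.3 Expanded Hedge and Component Hedge under Reuse

With reuse, no single learning rate is adequate. The following argument plays a large rate against a small one, as in Audibert et al. (2014).

**Proposition 3.** *Let $K=2^k$. There is a multi-DAG of size $O(k)$, with 0/1 multiplicities and $N=4$, on which EH and CH have worst-case regret $\Omega(\min\{T,\sqrt{KT}\})$ under admissible losses, for every learning rate $\eta$ and every $T\ge2$.*

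**Proof.** A *ladder* has nodes $c_0,\dots,c_k$. For $i<k$, the only multiedge of $c_i$ enters two auxiliary nodes, each with a single edge to $c_{i+1}$. Thus a ladder multiplies flow by $K$.

Let the source reduce to $\{x,c_0\}$. Give each of $x$ and $y=c_k$ two edges to sinks. Then $N=4$, $N_{\rm path}=2(K+1)$ and $N_{\rm tree}=2^{K+1}$.

At both $x$ and $y$, EH runs two-expert Hedge with rate $\eta$. So does CH from its symmetric initial flow, because its projection just normalizes the two pairs of edges to sums $1$ and $K$.

If one edge of $y$ always has loss $1/K$, its weight stays above $1/4$ for at least $\min\{T,K/\eta\}$ trials. The regret is then at least $\frac14\min\{T,K/\eta\}$. If instead the two edges of $x$ alternately have loss 1, each pair of trials adds $\frac12\tanh(\eta/2)$ to the regret. Use the first sequence when $\eta\le\min\{1,\sqrt{K/T}\}$, and the second otherwise. ∎

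**Remark.** Rahmanian et al. (Section 3.1) bound the regret of EH for $\ell\in[0,1]^M$ by $\sqrt{2L^*D\ln\mathcal N}+D\ln\mathcal N$, where $\mathcal N$ counts multipaths. Here $\mathcal N$ must be read as $N_{\rm tree}$.

To see this, continue each edge of $x$ with its own ladder and one final edge. The two sequences above, multiplied by $K$, can now be realized in $[0,1]^M$, and $D=O(K)$. For $T\ge K$, EH has regret $\Omega(K\sqrt{KT})$. The formula with $\mathcal N=N_{\rm path}$ would give $O(K\sqrt{kT})$. Theorem 9 shows that MH does satisfy the formula, even with $\mathcal N=N$.

## 3 Learning Memoized Solutions

### 3.1 Exact Hedge

The obvious remedy is to use one expert per memoized solution, or one per multipath. This fails computationally before any loss has been seen. The proof is a blow-up argument in the style of Jerrum et al. (1986).

**Theorem 4.** *Consider the uniform distribution over the memoized solutions of a multi-DAG with 0/1 multiplicities. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm samples it within total variation distance $1/3$, or estimates each coordinate of its mean within $1/3$. The same holds for the uniform distribution over multipaths.*

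**Proof.** We reduce from maximum cut. Take a graph with $n$ vertices, none isolated, and $p$ edges. Put $k=3(n+4)$.

For each edge $e$, side $b\in\{0,1\}$ and index $j\le k$, create a node $y_{e,b,j}$ with two edges to sinks. The source reduces to $\{x_1,\dots,x_n\}$. Node $x_i$ has one multiedge for each side $b$, which enters all $y_{e,b,j}$ with $i\in e$.

The choices at the $x_i$ define a cut. A cut edge sends flow 1 to $2k$ nodes, and an uncut edge sends flow 2 to $k$ nodes. A cut of size $C$ therefore extends to $2^{kp}2^{kC}$ memoized solutions and to $3^{kp}(4/3)^{kC}$ multipaths. Since $(4/3)^k\ge2^{n+4}$, non-maximum cuts have total probability at most $1/16$ under either distribution. An approximate sample thus gives a maximum cut with probability above $1/2$.

Given approximate means, choose the side of $x_1$ with the larger estimate. Its true probability is at least $1/6>1/16$, so some maximum cut uses it. Delete the other multiedge and any unreachable nodes, and repeat for $x_2,\dots,x_n$. The probability bound persists at each step, so this finds a maximum cut. A randomized estimator is first amplified by taking medians. ∎

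### 3.2 Memoized Hedge

For a loss vector $\ell$, define the best and worst values of each subproblem. They are zero at sinks, and otherwise

$$\mathrm{lo}_v=\min_{m\in M_v}(\ell_m+a_m\cdot\mathrm{lo}),\qquad \mathrm{hi}_v=\max_{m\in M_v}(\ell_m+a_m\cdot\mathrm{hi}).$$

By (1), $\mathrm{lo}_s$ and $\mathrm{hi}_s$ are the minimum and maximum of $f\cdot\ell$ over $P$.

**Definition 5 (Capacity and Capacity Entropy).** The *capacity* of a non-sink $v$ is $F_v=\max_{f\in P}f_v>0$. The *capacity entropy* of $\mathcal H$ is

$$\Lambda=\max_w\sum_v\frac{f_v(w)}{F_v}\,\mathrm{Ent}(w_v).$$

The capacity $F_v$ equals $\mathrm{hi}_s$ for the loss that is 1 on $M_v$ and 0 elsewhere. All capacities can thus be computed once, in $O(|V|\,|\mathcal H|)$ operations.

**Weight Pushing with Node Rates.** Fix rates $\lambda_v>0$, and let $L\in\mathbb R^M$ be the cumulative loss before the current trial.

1. Set $\Phi_v=0$ at the sinks.
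2. In reverse topological order, compute for $m\in M_v$
$$Q_m=L_m+a_m\cdot\Phi,\qquad \Phi_v=-\frac1{\lambda_v}\ln\sum_{m\in M_v}e^{-\lambda_vQ_m},\qquad w_m=e^{-\lambda_v(Q_m-\Phi_v)}.$$
3. Draw each $\sigma(v)$ independently from $w_v$ and predict $\pi^\sigma$.

A trial takes $O(|\mathcal H|)$ operations, counting exponentials and logarithms as single operations. By Lemma 2, the expected loss is $f(w)\cdot\ell$. The choice $\lambda_v=\eta$ gives the weights of EH. **Memoized Hedge is the choice $\lambda_v=\eta F_v$.**

For any weights $w$ and loss $\ell$, set $\mu_v=0$ at sinks and define

$$q_m=\ell_m+a_m\cdot\mu,\qquad \mu_v=\sum_{m\in M_v}w_mq_m,\qquad \mathrm{Var}_v=\sum_{m\in M_v}w_m(q_m-\mu_v)^2.$$

Induction gives $\mathrm{lo}_v\le\mu_v\le\mathrm{hi}_v$, and (1) gives $\mu_s=f(w)\cdot\ell$. We write $\Phi(L)$ for the value $\Phi_s$ computed from $L$. The next lemma collects the standard properties of this potential.

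**Lemma 6.** *Let $w$ be the weights computed from $L$, and let $f=f(w)$.*

*(a) We have $\Phi(L)=\min_{\tilde w}\big\{f(\tilde w)\cdot L-\sum_v f_v(\tilde w)\,\mathrm{Ent}(\tilde w_v)/\lambda_v\big\}$, and $w$ attains the minimum.*

*(b) The first and second derivatives of $\Phi$ at $L$ in the direction $\ell$ are $f\cdot\ell$ and $-\sum_vf_v\lambda_v\mathrm{Var}_v$.*

**Proof.** (a) Since $Q_m=\Phi_v-\lambda_v^{-1}\ln w_m$, every $\tilde w$ satisfies

$$\sum_{m\in M_v}\tilde w_m(\Phi_v-a_m\cdot\Phi)=\sum_{m\in M_v}\tilde w_mL_m-\frac{\mathrm{Ent}(\tilde w_v)+\mathrm{KL}(\tilde w_v\|w_v)}{\lambda_v}.$$

Multiply by $f_v(\tilde w)$, sum over $v$ and apply (1). The relative entropies are nonnegative and vanish at $\tilde w=w$.

(b) Differentiating Step 2 gives $\Phi_v'=\sum_{m\in M_v}w_mQ'_m$. By induction, $\Phi'_v=\mu_v$ and $Q'_m=q_m$. Hence $w_m'=-\lambda_vw_m(q_m-\mu_v)$, and

$$\Phi_v''=-\lambda_v\mathrm{Var}_v+\sum_{m\in M_v}w_m\,a_m\cdot\Phi''.$$

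Apply (1) with $x=\Phi''$. ∎

**A Variance Inequality.** A random variable in $[\alpha,\beta]$ with mean $\mu$ has variance at most $(\mu-\alpha)(\beta-\mu)$ (Bhatia and Davis, 2000). For integer multiplicities, $\sum_vf_v\mathrm{Var}_v$ is the variance of the loss of a random derivation tree, so it obeys this bound. We show that the bound survives when each term is multiplied by its capacity, which may be exponentially large.

**Lemma 7.** *For all stochastic weights $w$ and all $\ell\in\mathbb R^M$, with $f=f(w)$,*

$$\sum_vf_v\,F_v\,\mathrm{Var}_v\le(\mu_s-\mathrm{lo}_s)(\mathrm{hi}_s-\mu_s).$$

**Proof.** Let $r_v=\mathrm{hi}_v-\mathrm{lo}_v$. We first show that

$$F_v\,r_v\le r_s. \tag{2}$$

The recurrences for $\mathrm{lo}$ and $\mathrm{hi}$ give $r_u\ge a_m\cdot r$ for every $m\in M_u$. Fix $v$. The recurrence that computes $F_v$ has values $c_v=1$, $c_u=0$ at sinks, and $c_u=\max_{m\in M_u}a_m\cdot c$ elsewhere. Induction from the sinks gives $r_u\ge c_ur_v$ for all $u$. Since $c_s=F_v$, this proves (2).

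Next, for $x,y\ge0$ define

$$h(x,y)=\frac{xy}{x+y}=\min_{\theta\in[0,1]}\big\{\theta^2x+(1-\theta)^2y\big\},\qquad h(0,0)=0.$$

As a minimum of nondecreasing linear functions, $h$ is nondecreasing, positively homogeneous and superadditive. Put $g_v=h(\mu_v-\mathrm{lo}_v,\ \mathrm{hi}_v-\mu_v)$.

For $m\in M_v$, the recurrences give

$$a_m\cdot(\mu-\mathrm{lo})\le q_m-\mathrm{lo}_v,\qquad a_m\cdot(\mathrm{hi}-\mu)\le\mathrm{hi}_v-q_m.$$

The three properties of $h$ then imply

$$a_m\cdot g\le h(q_m-\mathrm{lo}_v,\ \mathrm{hi}_v-q_m).$$

The two arguments on the right sum to $r_v$ for every $m\in M_v$. If $r_v>0$, averaging over $m$ yields

$$\sum_{m\in M_v}w_m\,a_m\cdot g\le\sum_{m\in M_v}w_m\frac{(q_m-\mathrm{lo}_v)(\mathrm{hi}_v-q_m)}{r_v}=g_v-\frac{\mathrm{Var}_v}{r_v}.$$

If $r_v=0$, then $g_v$, $\mathrm{Var}_v$ and all $a_m\cdot g$ with $m\in M_v$ vanish. Applying (1) with $x=g$ therefore gives

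$$\sum_{v:\,r_v>0}f_v\frac{\mathrm{Var}_v}{r_v}\le g_s.$$

Multiply by $r_s$ and use (2). ∎

**Regret Bound.** Lemma 7 controls the curvature of the potential. The next lemma controls its initial value.

**Lemma 8.** *MH has $\Phi(0)=-\Lambda/\eta$, and $\Lambda\le\ln N$.*

**Proof.** The first claim is Lemma 6(a). For the second, draw $\sigma$ from any weights $w$. Then $f_v(w)=\mathbb E\,\pi^\sigma_v\le F_v\Pr(\pi_v^\sigma>0)$. By Lemma 2,

$$\sum_v\frac{f_v(w)}{F_v}\mathrm{Ent}(w_v)\le\mathrm{Ent}(\pi^\sigma)\le\ln N.\qquad∎$$

Thus one pass of weight pushing computes $\Lambda$, and the learner never needs to know $N$.

**Theorem 9.** *On every multi-DAG and every sequence of $T$ admissible losses, the expected total loss of MH satisfies*

$$L_{\rm MH}\le\frac{\eta L^*+\Lambda}{1-e^{-\eta}}\qquad\text{and}\qquad L_{\rm MH}\le L^*+\frac\Lambda\eta+\frac{\eta T}8.$$

*With $\eta=\sqrt{8\Lambda/T}$, its regret is at most*

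$$\sqrt{T\Lambda/2}\le\sqrt{T\ln N/2}.$$

*Given a positive bound $\hat L\ge L^*$, the rate $\eta=\ln\big(1+\sqrt{2\Lambda/\hat L}\big)$ gives regret at most $\sqrt{2\hat L\Lambda}+\Lambda$.*

**Proof.** Consider a trial with past loss $L$ and new loss $\ell$. Let $p(\theta)=\frac{d}{d\theta}\Phi(L+\theta\ell)$. By Lemma 6(b), $p(\theta)\in[\mathrm{lo}_s,\mathrm{hi}_s]\subseteq[0,1]$, and $p(0)$ is the expected loss of MH. Lemmas 6(b) and 7 give

$$p'\ge-\eta\,p\,(1-p). \tag{3}$$

Set $z(\theta)=\exp\big(-\eta[\Phi(L+\theta\ell)-\Phi(L)]\big)$. Then $z'=-\eta pz$, and by (3),

$$z''=(\eta^2p^2-\eta p')z\le\eta^2pz=-\eta z'.$$

So $e^{\eta\theta}z'(\theta)$ is nonincreasing, and $z'(\theta)\le-\eta\,p(0)e^{-\eta\theta}$. Integrating over $[0,1]$ gives

$$z(1)\le1-(1-e^{-\eta})\,p(0).$$

Let $p_t$ be the expected loss in trial $t$, and let $L_t$ be the cumulative loss vector after it. Lemma 6(a), evaluated at the best policy, gives $\Phi(L_T)\le L^*$. Taking logarithms, summing over trials and using Lemma 8,

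$$\sum_{t=1}^T-\ln\big(1-(1-e^{-\eta})p_t\big)\le\eta\,[\Phi(L_T)-\Phi(0)]\le\eta L^*+\Lambda.$$

Each summand is at least $(1-e^{-\eta})p_t$. By Hoeffding's lemma, it is also at least $\eta p_t-\eta^2/8$. This proves the two loss bounds, and the first tuning follows by substitution. The second is Lemma 4 of Freund and Schapire (1997), which states that $(\eta L^*+\Lambda)/(1-e^{-\eta})\le L^*+\sqrt{2\hat L\Lambda}+\Lambda$ for this $\eta$ whenever $0\le L^*\le\hat L$. ∎

For $\ell\in[0,1]^M$, rescaling and tuning give regret at most $\sqrt{2L^*D\Lambda}+D\Lambda$. On the multi-DAG of Proposition 3, under admissible losses, MH has regret at most $\sqrt{T\ln2}$ for every $k$.

### 3.3 Capacity Rates vs Other Rates

Could different rates do better on a particular multi-DAG? Let $R_T(\lambda)$ be the worst-case regret of weight pushing with rates $\lambda$ over $T$ admissible losses. Define

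$$\kappa(\lambda)=\max_{v\text{ a choice node}}\frac{\lambda_v}{F_v},\qquad \Gamma(\lambda)=-\Phi(0)=\max_w\sum_v\frac{f_v(w)}{\lambda_v}\mathrm{Ent}(w_v).$$

These two numbers determine the regret. Our adversary combines oscillation with a final drift, as Gravin et al. (2017) do for ordinary experts.

**Theorem 10.** *Fix a multi-DAG. Always $R_T(\lambda)\le\Gamma+\kappa T/8$. If rates $\lambda=\lambda(T)$ achieve $R_T(\lambda)=O(\sqrt T)$ as $T\to\infty$, then $R_T(\lambda)=(1-o(1))(\Gamma+\kappa T/8)$. Consequently,*

$$\inf_\lambda R_T(\lambda)=(1-o(1))\sqrt{T\Lambda/2},$$

*which MH attains. For integer multiplicities, EH with its best learning rate has worst-case regret*

$$(1-o(1))\sqrt{\frac{T\ln N_{\rm tree}}{2F_{\min}}},$$

*where $F_{\min}$ is the least capacity of a choice node.*

**Proof.** Put $\delta_t=p_t-[\Phi(L_t)-\Phi(L_{t-1})]$. The potential is concave by Lemma 6(b), so $\delta_t\ge0$. The regret equals

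$$\sum_t\delta_t+\Gamma-[L^*-\Phi(L_T)]. \tag{4}$$

Only choice nodes have nonzero variance, so (3) holds with $\kappa$ in place of $\eta$. The proof of Theorem 9 then gives $\delta_t\le\kappa/8$ and the upper bound.

For the lower bound, implicit constants may depend on $\mathcal H$ and on the constant in $R_T=O(\sqrt T)$. Let $\lambda_{\min}$ be the smallest rate of a choice node. In Step 2, $\Phi_v$ lies below $\min_{m\in M_v}Q_m$ by at most $\ln|M|/\lambda_{\min}$. Hence, by induction, for every $L$ and every node $u$,

$$\mathrm{lo}_u(L)-O(1/\lambda_{\min})\le\Phi_u\le\mathrm{lo}_u(L). \tag{5}$$

*No rate is very small.* Take a choice node $v$ with rate $\lambda_{\min}$ and a policy $\sigma$ that reaches it. In every trial, give loss $1/D$ to each multiedge not selected by $\sigma$. Then $\pi^\sigma$ has loss zero, and every other memoized solution has loss $\Omega(1)$ per trial.

Here $\mathrm{lo}_u(L)=0$ for all $u$. By (5), during the first $\min\{T,\lceil1/\lambda_{\min}\rceil\}$ trials we have $\lambda_v(Q_m-\Phi_v)=O(1)$ for all $m\in M_v$. In each of these trials, the learner departs from $\sigma(v)$ with probability $\Omega(1)$. Its regret is therefore $\Omega(\min\{T,1/\lambda_{\min}\})$. We conclude that $1/\lambda_{\min}=O(\sqrt T)$.

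*The main sequence.* Now let $v$ attain $\kappa$. Take a policy $\sigma$ with $\pi^\sigma_v=F_v$. Let $m_1=\sigma(v)$, and let $m_2$ be another multiedge in $M_v$. Put $\tau=\lceil T^{3/4}\rceil$. The adversary plays four phases, in which all unspecified losses are zero.

1. For $\tau$ trials, give loss $1/D$ to every multiedge other than $m_2$ and those selected by $\sigma$.
2. Give $m_1$ losses of magnitude at most $1/F_v$ until $Q_{m_1}-Q_{m_2}=-1/(2F_v)$. The potentials below $v$ do not change, and they are $O(\sqrt T)$ by (5). So $O(\sqrt T)$ trials suffice.
3. Give $m_1$ the losses $+1/F_v$ and $-1/F_v$ alternately, for as many complete pairs as leave room for Phase 4. There are $(1-o(1))T/2$ pairs.
4. For $\tau$ trials, give loss $1/D$ to $m_2$. Any leftover trial has zero loss.

Each of these losses has range at most 1 on $P$. Throughout, $L_{m_1}=O(\sqrt T)$. All other entries of $L$ are nonnegative, and those selected by $\sigma$ are zero. By (5), $|\Phi_u|=O(\sqrt T)$ for all $u$. Hence any multiedge that has received the full penalty $\tau/D$ has weight at most

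$$\exp\big(-\lambda_{\min}(\tau/D-O(\sqrt T))\big)\le e^{-\Omega(T^{1/4})}.$$

In Phase 3 it follows that $f_v=F_v-o(1/T)$ and $w_{m_1}+w_{m_2}=1-o(1/T)$. The ratio $w_{m_1}/w_{m_2}$ is $e^{\kappa/2}$ before the positive loss and $e^{-\kappa/2}$ before the negative one. The learner thus loses $\tanh(\kappa/4)\pm o(1/T)$ per pair. Each pair returns $L$ to its previous value, so this loss equals the pair's contribution to $\sum_t\delta_t$.

After Phase 4, all weights are within $e^{-\Omega(T^{1/4})}$ of those of $\sigma$. The entropy term in Lemma 6(a) is then $o(1)$, so $\Phi(L_T)\ge L^*-o(1)$. By (4),

$$R_T(\lambda)\ge\Gamma+(1-o(1))\frac T2\tanh\frac\kappa4-o(1).$$

Since $R_T=O(\sqrt T)$, we must have $\kappa\to0$, and so $\tanh(\kappa/4)\sim\kappa/4$.

*Conclusion.* At every choice node, $1/\lambda_v\ge1/(\kappa F_v)$. Hence $\Gamma\ge\Lambda/\kappa$, and $\Gamma+\kappa T/8\ge\sqrt{T\Lambda/2}$. This absorbs the additive $o(1)$. Both infima in the theorem are $O(\sqrt T)$ by the upper bound, so the lower bound applies to near-minimizers. Together with Theorem 9, this gives the first formula. For EH we have $\Gamma=\ln N_{\rm tree}/\eta$ and $\kappa=\eta/F_{\min}$. Minimizing over $\eta$ gives the second. ∎

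## 4 Applications

### 4.1 Guillotine Cutting

Fix a dimension $d$. In each trial the learner divides a cube of side $n\ge4$ into boxes with integer sides. Every cut goes straight through the current box, parallel to one of its faces, and the final boxes are sold. The adversary then reveals a loss for each way of cutting or selling each shape. We require only that every complete plan has loss in $[0,1]$.

**The Dynamic Programming Representation.** The subproblems are the shapes $v\in\{1,\dots,n\}^d$. One multiedge sells $v$ and enters a sink. For each side, of length $i$, and each $1\le k\le i/2$, another multiedge splits that side into $k$ and $i-k$. Equal halves give multiplicity 2. A small shape can be used $\Theta(n^d)$ times.

**Regret Bounds.** Here $\Lambda$ is polynomially smaller than $\ln N_{\rm tree}$ when $d\ge2$, and polynomially smaller than $\ln N$ when $d\ge3$.

**Theorem 11.** *With constants depending only on $d$,*

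$$\Lambda=O(n),\qquad\ln N=\Omega(n^{d/2}),\qquad\ln N_{\rm tree}=\Omega(n^d).$$

*For $T\ge n$, the minimax regret over all learners is $\Theta(\sqrt{nT})$, and MH attains it. For each $n$ and all sufficiently large $T$, EH has worst-case regret $\Omega(\sqrt{n^dT})$ at every learning rate.*

**Proof.** Write $|v|$ for the volume of $v$. Cutting the cube into a grid shows that $F_v\ge\prod_j\lfloor n/v_j\rfloor\ge n^d/(2^d|v|)$.

Let $k_m$ be the smaller length produced by a cut $m$, and let $k_m=1$ for a sale. Then

$$\sum_{m\in M_v}(d+2)^{-k_m}\le\frac1{d+2}+\frac d{d+1}\le1.$$

Gibbs' inequality gives $\mathrm{Ent}(w_v)\le\ln(d+2)\sum_{m\in M_v}w_mk_m$.

Put $x_v=|v|\sum_jv_j$. A cut of a side $i$ into $k$ and $i-k$ satisfies

$$x_v-a_m\cdot x=\frac{|v|}i\,2k(i-k)\ge|v|\,k_m.$$

A sale satisfies the same lower bound. By (1), $\sum_v\sum_{m\in M_v}f_m|v|k_m\le x_s=dn^{d+1}$. Combining these estimates gives $\Lambda\le2^dd\ln(d+2)\,n$, and Theorem 9 gives the upper bound on the regret.

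For the lower bound, let $b=\lfloor n/4\rfloor$. For $0\le j<b$, let $m_j$ cut length 2 off the first side of $(n-2j,n,\dots,n)$. This shape has more than half the total volume, so $m_j$ is used at most once. Each such cut can be replaced by two cuts of length 1. Hence a plan can use exactly any prescribed subset of the $m_j$.

Devote $\lfloor T/b\rfloor$ trials to each $j$, giving $m_j$ independent uniform $\pm1$ losses and all other multiedges zero. These losses have range 1. Every learner has expected loss zero. The best plan uses exactly the $m_j$ with negative totals, so its expected loss is $-\Omega(b\sqrt{T/b})=-\Omega(\sqrt{nT})$.

To bound $N$, let $q=\lfloor\sqrt{n/2}\rfloor$. Cut slices of thickness $1,2,\dots,q$ off the first side. Do the same to the second side of each slice, and so on. The shapes being cut are all distinct, and each has a side longer than $q$. A policy can therefore make these cuts and reach all $q^d$ shapes with sides at most $q$. Its choices at those shapes remain free, and all but the unit cube have at least two. Thus $N\ge2^{q^d-1}$.

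Finally, the cube can be cut into $\lfloor n/2\rfloor n^{d-1}$ boxes of volume 2, and a derivation tree may sell or split each one separately. So $\ln N_{\rm tree}=\Omega(n^d)$. The source is a choice node of capacity 1, and Theorem 10 gives the claim about EH. ∎

### 4.2 Episodic Markov Decision Processes

Consider a loop-free episodic MDP with known transitions, $S$ non-terminal states and at most $A$ actions per state. The losses change adversarially and are revealed after each episode. Using every deterministic policy as an expert is a classical but inefficient approach to online MDPs (Even-Dar et al., 2009).

**The Dynamic Programming Representation.** The nodes are the reachable states, and the multiedges are the state-action pairs. The multiplicities are the transition probabilities. Then $P$ is the set of occupancy measures, and $F_v$ is the largest probability with which a policy reaches $v$. MH becomes soft value iteration with temperature $1/(\eta F_v)$ at state $v$.

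**Regret Bounds.** Theorem 9 applies unchanged.

**Corollary 12.** *If the expected loss of every policy lies in $[0,1]$ in every episode, then MH has regret at most $\sqrt{T\Lambda/2}\le\sqrt{TS\ln A/2}$.*

No bound on individual losses or on the loss of a trajectory is needed, so rare states may carry very large losses. There is also no additional factor for the horizon. For horizon $H$ and individual losses in $[0,1]$, Zimin and Neu (2013) obtain $O(H\sqrt{T\ln(SA)})$. Neither guarantee implies the other.

## 5 Conclusions and Future Work

Reuse of subproblems makes Hedge intractable, but its guarantee remains attainable in linear time. Table 2 compares the quantity $C$ in the guarantee $O(\sqrt{CT})$ of each algorithm, for integer multiplicities and admissible losses.

| Algorithm | $C$ in general | Proposition 3 | Guillotine cutting | Cost per trial |
|---|---|---|---|---|
| EH | $\ln N_{\rm tree}$ | $\Theta(2^k)$ | $\Omega(n^d)$ | linear |
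| CH (for $\ell\ge0$) | $D\ln(D\lvert M\rvert)$ | $\Theta(k2^k)$ | $\Theta(n^d\log n)$ | iterative projection |
| Hedge on memoized solutions | $\ln N$ | $O(1)$ | $\Omega(n^{d/2})$ | NP-hard |
| **MH** | $\Lambda$ | $O(1)$ | $\Theta(n)$ | linear |

*Table 2: Complexity terms in the regret guarantees. On every such multi-DAG, $\Lambda\le\ln N\le\ln N_{\rm tree}\le D\ln|M|$.*

Three questions remain.

- Theorem 10 proves optimality among weight-pushing algorithms with fixed node rates. Theorem 11 proves optimality among all learners for one family. We do not claim that $\sqrt{T\Lambda}$ is minimax on every multi-DAG, and the minimax regret under general reuse remains to be determined.
- MH inherits Hedge's dependence on the range of the loss. When $\ell\in[0,1]^M$ and solutions have losses as large as $D$, the bound of CH can be smaller. Rates that adapt to the observed losses might combine the two advantages.
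- Lemmas 2 and 7 use acyclicity. It is natural to ask whether the constants of Hedge can also be attained efficiently for recurrences with cycles, such as discounted MDPs.
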